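\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sol}{\mathcal{S}^\star}
\newcommand{\zs}{z^\star}
\newcommand{\xs}{x^\star}
\newcommand{\ys}{y^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\ball}[1]{\mathbf{B}_{#1}(\zs)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
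\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\mybox}[1]{\begin{center}\fbox{\parbox{0.88\textwidth}{\centering #1}}\end{center}}

\title{Sharp two-stage complexity for degenerate primal-dual problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal-dual methods for convex programs first identify the active constraints and then converge linearly. D\'iaz, Izquierdo Lehmann, Lu, and Yang bounded the length of the first stage, without strict complementarity, by $O(\kappa^2/\alpha_L^2)$. Here $\kappa$ is the initial distance to the solution set divided by the radius of active-set stability, and $\alpha_L$ is an error bound constant on a region surrounding the whole solution set. We replace $\alpha_L$ by the modulus $\alpha$ on a small ball around the limit, which can be arbitrarily larger, and we lower the exponents. Apart from the same additive stepsize term, the first stage lasts $O(\kappa^2/\alpha^{4/3}+\alpha^{-2}\log 2\kappa)$ iterations. If the primal-dual solution is unique, it lasts $O(\kappa/\alpha+\alpha^{-2}\log 2\kappa)$ iterations. These bounds hold for the proximal point method, the primal-dual hybrid gradient method, the alternating direction method of multipliers, and the extragradient method. They need neither strict complementarity nor any regularity away from the limit. For the proximal point method, we show that both resulting complexity bounds are optimal up to absolute constants.
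\end{abstract}

\section{Introduction}

Consider the convex program
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x)\qquad\text{s.t.}\qquad G(x):=(g_1(x),\dots,g_m(x))\le 0,
\end{equation}
with real-valued convex functions $f,g_1,\dots,g_m$. Its primal-dual solutions form the zero set $\sol$ of the operator
\[
\cF(x,y)=\begin{bmatrix}\partial_x\cL(x,y)\\ \partial_y(-\cL)(x,y)\end{bmatrix},
\qquad \cL(x,y)=f(x)+y^\top G(x)-\iota_{\R^m_+}(y).
\]
Standard methods for finding such a zero include the proximal point method (PPM), the primal-dual hybrid gradient method (PDHG), the alternating direction method of multipliers (ADMM), and the extragradient method (EGM). Their iterates $z^k$ typically approach a solution $\zs$ slowly until the active constraints settle, and quickly afterwards.

D\'iaz, Izquierdo Lehmann, Lu, and Yang~\cite{DILY} quantified both stages without assuming strict complementarity. Let $R=\dist(z^0,\sol)$. Let $\delta$ be the radius of the largest ball around $\zs$ in which slack constraints stay slack and positive multipliers stay positive, and put $\kappa=\max\{1,R/\delta\}$. Up to an additive term that depends on the stepsize, their main theorem guarantees $\dist(z^k,\sol)\le\eps$ after
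\begin{equation}\label{eq:old}
O\left(\frac{\kappa^2}{\alpha_L^2}+\frac{1}{\alpha_{\cM}^2}\log\frac{\delta}{\alpha_{\cM}\eps}\right)
\end{equation}
iterations. (In this introduction all moduli are capped at one.)

The two moduli in~\eqref{eq:old} differ in nature. The constant $\alpha_\cM$ is measured within distance $\delta/2$ of $\zs$, at points with the correct active set. The constant $\alpha_L$ is an infimum over a neighborhood of all of $\sol$ that is wide enough to contain every iterate. It therefore sees parts of the problem that the method never visits. Even for a linear program in two variables, $\alpha_L$ can tend to zero while $\delta$ and $\alpha_\cM$ stay fixed (Example~\ref{ex:lp}). This leads to the question we address.

\mybox{\itshape Does the geometry near the limit alone control the time to identification,\\ and if so, what is the worst-case complexity?}

Let $\alpha$ be the metric subregularity modulus of $\cF$ on the ball of radius $\delta/2$ around $\zs$. It lies between $\alpha_L$ and $\alpha_\cM$, and it equals $\alpha_\cM$ unless some nonzero slack is small compared with $\alpha_\cM\delta$ (Proposition~\ref{prop:compare}). Outside this ball we assume only convexity. Our first result removes $\alpha_L$ from~\eqref{eq:old} and improves the exponent.

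\mybox{The active set is identified after $O\left(\dfrac{\kappa^2}{\alpha^{4/3}}+\dfrac{\log 2\kappa}{\alpha^2}\right)$ iterations.}

The quadratic dependence on $\kappa$ turns out to be caused by nonuniqueness of solutions. It disappears when $\sol$ is a singleton, whether or not the solution is degenerate.

\mybox{If $\sol=\{\zs\}$, the active set is identified after $O\left(\dfrac{\kappa}{\alpha}+\dfrac{\log 2\kappa}{\alpha^2}\right)$ iterations.}

In both cases the second stage takes $O(\alpha_\cM^{-2}\log(\delta/\eps))$ further iterations. Our last result shows that neither exponent is an artifact of the analysis.

\mybox{In terms of $\kappa$, $\alpha$, and $\eps/\delta$, the worst-case complexity of PPM is\\[4pt]
$\Theta\left(\dfrac{\kappa^2}{\alpha^{4/3}}+\dfrac{1}{\alpha^2}\log\dfrac{\kappa\delta}{\eps}\right)$ in general, and
$\Theta\left(\dfrac{\kappa}{\alpha}+\dfrac{1}{\alpha^2}\log\dfrac{\kappa\delta}{\eps}\right)$ under uniqueness.}

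The upper bounds rest on two observations. First, if a distant iterate makes little progress toward $\zs$, then shrinking it toward $\zs$ gives a point close to the graph of the operator, where the local error bound applies. The iterate must then be close to a \emph{dilation} of $\sol$ about $\zs$. This settles the case of a unique solution. Second, if the residual barely decreases for $\ell^2$ steps, then the trajectory is nearly straight over stretches of length $\ell$. Straight motion along the dilated solution set forces progress toward $\zs$.

\paragraph{Outline.} We close this section with related work. Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:setting} describes the problems and algorithms. Section~\ref{sec:guarantees} states the upper bounds and compares them with those of~\cite{DILY}. Section~\ref{sec:lower} states the lower bounds. The longer proofs are in the appendix.

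\subsection*{Related literature}

The closest work is~\cite{DILY}, which extends the analysis of PDHG for linear programs (LPs) by Lu and Yang~\cite{LY}. We take from~\cite{DILY} the identifiable set, the radius $\delta$, and the argument that inactive multipliers vanish soon after the iterates come close to $\zs$. Our contribution concerns the time needed to come close.

\paragraph{Finite time identification.} Classical results give eventual identification under nondegeneracy~\cite{Wright,Lewis}. For LPs, Liu, Lu, and Ge~\cite{LLG} recently showed that PDHG also identifies the degenerate indices. They bound the identification time either through~\cite{LY} or through the global linear rate. Faster identification is known for \emph{restarted} methods on LPs~\cite{LYHalpern,Xiong}. In particular, Xiong~\cite{Xiong} obtains a bound that is nearly linear in a ratio akin to $\kappa$ when the optimal solution is unique. Saoud~\cite{Saoud} gives explicit identification times for the LASSO. We treat general convex programs and methods without restarts.

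\paragraph{Metric subregularity and local rates.} Metric subregularity at the limit yields eventual linear convergence of PPM and related iterations~\cite{Leventhal,LFP}; see~\cite{DLY} for recent results on conic programs. These local rates apply once the iterates are near the limit, and we use the same argument for the second stage.

\paragraph{Monotone operator tools.} Testing monotonicity against graph points near a zero is a classical way to prove finite convergence when $0\in\operatorname{int}\cF(\zs)$~\cite{Brezis,Rock76}. Our dilation lemma is in this spirit. The interpretation of PDHG and ADMM as proximal iterations is standard~\cite{HY,LYUnified}. Monotonicity of the residual of projected EGM is due to Cai, Oikonomou, and Zheng~\cite{COZ}, and related descent inequalities appear in~\cite{ULG}. Our lower bounds use planar rotations, as in~\cite{GY}, screw lines in Hilbert space~\cite{vNS}, and the Fitzpatrick function~\cite{Fitz}.

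\section{Preliminaries}\label{sec:prelim}

An operator $\cA$ on a Euclidean space is monotone if $\ip{\zeta-\zeta'}{w-w'}\ge0$ whenever $\zeta\in\cA(w)$ and $\zeta'\in\cA(w')$. By Minty's theorem, for each $\lambda>0$, a monotone $\cA$ is maximal if and only if $I+\lambda\cA$ is surjective. In that case $\cA$ has a closed graph and $(I+\lambda\cA)^{-1}$ is nonexpansive~\cite{Brezis}. The operator $\cF$ is maximal monotone~\cite{Rock70}.

For a closed convex cone $\cK$ with polar $\cK^\circ$, the vector $u-\proj_\cK u$ lies in $\cK^\circ$ and is orthogonal to $\proj_\cK u$. Moreover,
\begin{equation}\label{eq:cone}
\|\proj_\cK u\|=\max_{s\in\cK,\ \|s\|\le1}\ip{u}{s},\qquad
\dist(u,\cK)=\max_{\nu\in\cK^\circ,\ \|\nu\|\le1}\ip{u}{\nu}.
\end{equation}

Each algorithm below comes with a positive semidefinite matrix $P$. On $\R^{n+m}$, the symbols $\ip{\cdot}{\cdot}$, $\|\cdot\|$, and $\dist$ always refer to the form $z^\top Pz'$, and $\mathbf B_t(z)$ is the corresponding open ball. Euclidean norms carry the subscript $2$. The residual of a point is
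\[
\res(z)=\inf\{\|\zeta\| : P\zeta\in\cF(z)\}.
\]
On the Euclidean space $\cH=\R^{n+m}/\ker P$, we write $\zeta\in\cA(w)$ if $P\zeta\in\cF(z)$ for some representative $z$ of $w$. The operator $\cA$ is monotone, and its zero set is the image of $\sol$, which we also denote by $\sol$. If $P$ is positive definite, then $\cA=P^{-1}\cF$ is maximal.

\section{Setting and algorithms}\label{sec:setting}

\subsection{Problem class}

The only global requirement on the problem is the following.

\begin{assumption}\label{as:problem}
The functions $f,g_1,\dots,g_m\colon\R^n\to\R$ are convex, and $\sol\neq\emptyset$.
\end{assumption}

\subsection{Algorithmic template}

We describe an algorithm by inequalities that its iterates $z^k=(x^k,y^k)$ satisfy. Write $d^k=z^k-z^{k+1}$ and $R=\dist(z^0,\sol)$.

\begin{assumption}\label{as:descent}
The operator $\cA$ is maximal. There are $\gamma\ge1$ and vectors $\xi^k$ with $P\xi^k\in\cF(z^k)$, for $k\ge1$, such that the following hold.
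\begin{itemize}
\item[(i)] (\textbf{Distance descent}) For all $k\ge0$ and all pairs with $\zeta\in\cA(w)$,
\[
\|z^{k+1}-w\|^2\le\|z^k-w\|^2-2\ip{\zeta}{z^k-w}+\gamma\|\zeta\|^2-\gamma^{-1}\max\{\|d^k\|^2,\|\xi^{k+1}\|^2\}.
\]
\item[(ii)] (\textbf{Residual descent}) For all $k\ge1$,
\[
\|\xi^k-d^k\|^2+\|\xi^{k+1}-d^k\|^2\le\gamma\left(\|\xi^k\|^2-\|\xi^{k+1}\|^2\right).
\]
\end{itemize}
\end{assumption}

We record some routine consequences, proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
Suppose Assumptions~\ref{as:problem} and~\ref{as:descent} hold, and let $v_k=\|\xi^k\|$.
\begin{itemize}
\item[(a)] For $s\in\sol$ and $k\ge0$, we have $\|z^{k+1}-s\|^2\le\|z^k-s\|^2-\gamma^{-1}\max\{\|d^k\|^2,v_{k+1}^2\}$.
\item[(b)] The sequence $v_k$ is nonincreasing. For $k\ge1$, we have $v_k^2\le\gamma R^2/k$, $\|d^k\|\le2\sqrt\gamma\,v_k$, and
\[
\sum_{j\ge k}\|\xi^j-d^j\|^2\le\gamma v_k^2,\qquad\sum_{j\ge k}\|d^{j+1}-d^j\|^2\le2\gamma v_k^2.
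\]
\item[(c)] There is $\zs\in\sol$ with $\|z^k-\zs\|\to0$, and $\|z^k-\zs\|\le2\dist(z^k,\sol)$ for all $k$.
\end{itemize}
\end{lemma}

The next assumption is used only to turn proximity to $\zs$ into exact identification. ADMM, whose matrix $P$ is singular, is handled directly at that step.

\begin{assumption}[\textbf{Dual update}]\label{as:dual}
The matrix $P$ is positive definite. There are a stepsize $\eta>0$ and auxiliary iterates $\tilde z^k=(\tilde x^k,\tilde y^k)$ with
\[
y^{k+1}=\proj_{\R^m_+}\big(y^k+\eta G(\tilde x^{k+1})\big)\qquad\text{and}\qquad\|\tilde z^{k+1}-\zs\|\le2\|z^k-\zs\|.
\]
\end{assumption}

\subsection{Instantiations of the template}

The template covers all four algorithms studied in~\cite{DILY}, with the same stepsizes. Projections in the updates are Euclidean.

\paragraph{PPM.} For $\eta>0$, the update is $z^{k+1}=(I+\eta\cF)^{-1}(z^k)$. We take $P=\eta^{-1}I$.

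\paragraph{PDHG.} For $G(x)=Ax-b$ and $\eta\|A\|_{\rm op}<1$, the update and the matrix are
\[
\begin{aligned}
x^{k+1}&=\prox_{\eta f}(x^k-\eta A^\top y^k),\\
y^{k+1}&=\proj_{\R^m_+}\big(y^k+\eta G(2x^{k+1}-x^k)\big),
\end{aligned}
\qquad P=\begin{bmatrix}\eta^{-1}I&-A^\top\\-A&\eta^{-1}I\end{bmatrix}.
\]

\paragraph{ADMM.} For $G(x)=Ax-b$ and $\eta>0$, they are
\[
\begin{aligned}
u^{k+1}&=\proj_{\R^m_+}\big(-G(x^k)-y^k/\eta\big),\\
y^{k+1}&=y^k+\eta\big(G(x^k)+u^{k+1}\big),\\
x^{k+1}&\in\argmin_x\ f(x)+(y^{k+1})^\top Ax+\tfrac\eta2\|G(x)+u^{k+1}\|_2^2,
\end{aligned}
\qquad P=\begin{bmatrix}\eta A^\top A&A^\top\\A&\eta^{-1}I\end{bmatrix}.
\]
We assume that the method is well defined, meaning that the minimum is attained for every $z^k\in\R^{n+m}$.

\paragraph{EGM.} Let $f$ and $G$ be differentiable. Put $Z=\R^n\times\R^m_+$ and $F(x,y)=(\nabla f(x)+J_G(x)^\top y,\,-G(x))$. Starting from $z^0\in Z$, the update is
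\[
\tilde z^{k+1}=\proj_Z\big(z^k-\eta F(z^k)\big),\qquad z^{k+1}=\proj_Z\big(z^k-\eta F(\tilde z^{k+1})\big).
\]
We assume that $F$ is $L$-Lipschitz on a closed set containing all these points and that $\eta L<1$. We take $P=\eta^{-1}I$.

\begin{proposition}\label{prop:algorithms}
Under Assumption~\ref{as:problem}, PPM, PDHG, and ADMM satisfy Assumption~\ref{as:descent} with $\gamma=2$, and EGM satisfies it with $\gamma=10/(1-\eta L)$. PPM, PDHG, and EGM satisfy Assumption~\ref{as:dual}.
\end{proposition}

The proof is in Appendix~\ref{app:algorithms}.

\section{Guarantees}\label{sec:guarantees}

Section~\ref{sec:id} bounds the first stage and Section~\ref{sec:local} adds the second. Section~\ref{sec:compare} relates our modulus to those of~\cite{DILY}.

\subsection{Finite time identification}\label{sec:id}

Let $\zs=(\xs,\ys)$ be the limit from Lemma~\ref{lem:basic}, and let $s_j=-g_j(\xs)$ be its slacks. Following~\cite{DILY}, put $N=\{j:s_j>0\}$ and $B_a=\{j:\ys_j>0\}$. Indices in neither set are degenerate, and we allow any number of them. The identifiable set and the radius of active-set stability are
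\begin{align*}
\cM&=\{(x,y)\in\R^n\times\R^m_+ : G(x)_N<0,\ y_N=0,\ y_{B_a}>0\},\\
\delta&=\sup\{t>0 : G(x)_N<0\text{ and }y_{B_a}>0\text{ for all }(x,y)\in\ball{t}\}.
\end{align*}
For ADMM we instead put $\delta=\eta^{-1/2}\min_{j\in N\cup B_a}|\ys_j-\eta s_j|$. All our upper bounds remain valid if $\delta$ is replaced by a smaller positive number, and we make such a replacement if $\delta=\infty$. The parameters of the first stage are
\[
\kappa=\max\left\{1,\frac R\delta\right\},\qquad
\alpha_\star=\inf_{z\in\ball{\delta/2}}\frac{\res(z)}{\dist(z,\sol)},\qquad\alpha=\min\{1,\alpha_\star\}.
\]
Points with a zero denominator are omitted from such infima.

\begin{assumption}[\textbf{Local metric subregularity}]\label{as:local}
We have $\alpha_\star>0$.
\end{assumption}

Finally, the additive stepsize term is
\[
K_0=\left\lceil\max_{j\in N}\frac{L^y_j\,\delta}{2\eta s_j}\right\rceil,\qquad\text{where}\quad L^y_j=\max\{y_j:\|(x,y)\|\le1\}.
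\]
We set $K_0=1$ for ADMM, and also when $N=\emptyset$.

\begin{theorem}[Finite time identification]\label{thm:id}
Suppose Assumptions~\ref{as:problem},~\ref{as:descent}, and~\ref{as:local} hold, and that either Assumption~\ref{as:dual} holds or the method is ADMM. Then there is an integer $K$ such that $z^k\in\cM$ and $\|z^k-\zs\|\le\delta/4$ for all $k\ge K$, with
\begin{align}
K&\le C_\gamma\left(\frac{\kappa^2}{\alpha^{4/3}}+\frac{\ln(2\kappa)}{\alpha^2}\right)+K_0&&\text{in general},\label{eq:general}\\
K&\le C_\gamma\left(\frac{\kappa}{\alpha}+\frac{\ln(2\kappa)}{\alpha^2}\right)+K_0&&\text{if }\sol=\{\zs\}.\label{eq:unique}
\end{align}
The constant $C_\gamma$ depends only on $\gamma$.
\end{theorem}

The proof is in Appendix~\ref{app:id}. Assumption~\ref{as:descent} is more specific than the sublinear rates postulated in~\cite{DILY}, although the same four algorithms satisfy it. Under the algorithmic assumptions of~\cite{DILY} as they stand, we can still replace $\alpha_L$ by $\alpha$, with the old exponents; see Remark~\ref{rem:meta}.

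\subsection{Local rapid convergence}\label{sec:local}

After identification, the relevant modulus is
\[
\alpha_\cM=\inf_{z\in\cM\cap\ball{\delta/2}}\frac{\res(z)}{\dist(z,\sol)}\ \ge\ \alpha_\star.
\]

\begin{theorem}[Two-stage convergence rates]\label{thm:two}
In the setting of Theorem~\ref{thm:id}, let $0<\eps\le\delta$. Then $\dist(z^k,\sol)\le\eps$ whenever
\[
k\ \ge\ \underbrace{K\vphantom{\left(\frac{\gamma}{\alpha_\cM^2}\right)}}_{\text{identification}}+\ \underbrace{2\left(1+\frac{\gamma}{\alpha_\cM^2}\right)\ln\frac\delta\eps}_{\text{linear convergence}},
\]
where $K$ satisfies~\eqref{eq:general}, and satisfies~\eqref{eq:unique} if the solution is unique.
\end{theorem}

\begin{proof}
For $k\ge K$ we have $v_{k+1}\ge\alpha_\cM\dist(z^{k+1},\sol)$. Taking the infimum over $s$ in Lemma~\ref{lem:basic}(a) gives
\[
(1+\alpha_\cM^2/\gamma)\dist^2(z^{k+1},\sol)\le\dist^2(z^k,\sol).
\]
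Now use $\dist(z^K,\sol)\le\delta$ and $\ln(1+t)\ge t/(1+t)$.
\end{proof}

When $P$ is positive definite, the Euclidean version follows by using the tolerance $\eps\sqrt{\lambda_{\min}(P)}$.

\subsection{Comparison between metric subregularity moduli}\label{sec:compare}

In this section $P$ is positive definite, as in the main theorem of~\cite{DILY}, and $\Lambda=\lambda_{\max}(P)$. Let $\sol_L$ be the set obtained by deleting the constraints indexed by $N$ from the optimality system:
\[
\sol_L=\Big\{(x,y) : y\ge0,\ \ f(x)\le\inf_{x'}\cL(x',y),\ \ g_j(x)\le0\text{ for }j\notin N\Big\}.
\]
The first-stage modulus of~\cite{DILY} is
\[
\alpha_L=\inf_{z\in\cD}\frac{\res(z)}{\dist(z,\sol_L)},
\]
where $\cD$ is a uniform neighborhood of $\sol$ containing the iterates. We take $\cD$ wide enough to contain $\ball{\delta/2}$. The moduli in~\cite{DILY} are defined with Euclidean norms. They agree with ours when $P=I$, and in general ours are at least theirs divided by $\Lambda$.

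\begin{proposition}\label{prop:compare}
We have $\alpha_L\le\alpha_\star\le\alpha_\cM$ and
\[
\alpha_\star\ge\min\left\{\alpha_\cM,\ \min_{j\in N}\frac{s_j}{\sqrt\Lambda\,\delta}\right\}.
\]
\end{proposition}

\begin{proof}
Let $z=(x,y)\in\ball{\delta/2}$. Any $z'\in\sol_L$ with $\|z-z'\|\le\|z-\zs\|$ lies in $\ball\delta$. It therefore satisfies the deleted constraints and belongs to $\sol$. Hence $\dist(z,\sol_L)=\dist(z,\sol)$, which gives $\alpha_L\le\alpha_\star$. The inequality $\alpha_\star\le\alpha_\cM$ holds by definition.

Now let $P\zeta\in\cF(z)$, so that $y\ge0$. If $y_N=0$, then $z\in\cM$ and $\|\zeta\|\ge\alpha_\cM\dist(z,\sol)$. Otherwise $y_j>0$ for some $j\in N$, and the corresponding entry of $P\zeta$ equals $-g_j(x)$. Since $g_j$ is convex and nonpositive on the closure of $\ball\delta$,
\begin{equation}\label{eq:slack}
g_j(x)\le-s_j\left(1-\|z-\zs\|/\delta\right)\qquad\text{for }j\in N\text{ and }\|z-\zs\|\le\delta.
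\end{equation}
Thus $\sqrt\Lambda\|\zeta\|\ge\|P\zeta\|_2\ge s_j/2\ge s_j\dist(z,\sol)/\delta$.
\end{proof}

In particular, the bracket in~\eqref{eq:general} is at most $2\kappa^2\max\{1,\alpha_L^{-2}\}$. The additive term of~\cite{DILY} is $\lceil\max_{j\in N}L_j^y/(\eta L^x_j)\rceil$, where $L_j^x$ is the supremum of $(g_j(x)-g_j(\xs))/\|z-\zs\|$ over $\ball\delta$. By~\eqref{eq:slack} we have $L^x_j\le s_j/\delta$, so that term is at least $K_0$. If $R\le\delta/8$, the iterates start within $\delta/4$ of $\zs$ and only the additive term is needed. So, up to constants depending on $\gamma$ and $P$, our bounds are never worse than~\eqref{eq:old}. The next example shows that the gain is unbounded even for fixed $\kappa$ and $\alpha$.

\begin{example}\label{ex:lp}
Consider the LP from~\cite[Section 4.3]{DILY},
\[
\min_{x\in\R^2}\ c^\top x\qquad\text{s.t.}\qquad\|c\|_1-c^\top x\le0,\quad-x_1\le0,\quad-x_2\le0,
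\]
with $c>0$ and $\|c\|_2=1$. Take $P=I$, $\xs=(1,1)$, and $\ys=(1,0,0)$. Then $\delta=s_2=s_3=1$. On $\cM\cap\ball{1/2}$,
\[
\res(z)^2=(1-y_1)^2+(c^\top x-\|c\|_1)^2=\dist^2(z,\sol).
\]
Proposition~\ref{prop:compare} gives $\alpha=\alpha_\cM=1$ for every $c$.

Now take $x=(0,\|c\|_1/c_2)$ and $y=(1-t,tc_1,0)$ with $t>0$ small. This point lies in $\cD$, and $\cF(x,y)$ contains $(0,tc_2,0,0,0)$. Every point of $\sol_L$ has dual part $\ys$, so the distance from $(x,y)$ to $\sol_L$ is at least $t$. Hence $\alpha_L\le c_2$.\footnote{For small $c_2$, this corrects the numerical estimate $\alpha_L\ge0.037$ reported for this example in~\cite{DILY}.} As $c_2\to0$, the first term of~\eqref{eq:old} grows at least like $\kappa^2/c_2^2$, whereas our bound does not depend on $c$.
\end{example}

\section{Lower bounds}\label{sec:lower}

Since $\alpha_\cM\ge\alpha$, Theorem~\ref{thm:two} bounds the total complexity in terms of $\kappa$, $\alpha$, $\eps/\delta$, and $K_0$. The next theorem shows that this bound has the right order throughout the range of the first three parameters.

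\begin{theorem}[Optimality]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\bar\alpha\in(0,1]$, $\bar\kappa\ge1$, and $\vartheta\in(0,1/2]$. There are a problem~\eqref{eq:problem} with affine constraints and an initial point for which PPM with $\eta=1$ has $\alpha\ge\bar\alpha$, $\kappa\le\bar\kappa$, $K_0=1$, and
\[
\dist(z^k,\sol)>\vartheta\delta\qquad\text{for all}\quad k\le c\left(\frac{\bar\kappa^2}{\bar\alpha^{4/3}}+\frac1{\bar\alpha^2}\ln\frac{\bar\kappa}{\vartheta}\right).
\]
If $\bar\kappa^2/\bar\alpha^{4/3}$ is replaced by $\bar\kappa/\bar\alpha$, the problem can be chosen with a unique primal-dual solution.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The main instance has a trajectory that winds through many dimensions near a narrow cone and then stops abruptly, essentially at its apex.

The theorem concerns PPM, and hence any analysis based on our template. We do not claim matching bounds for each of the other three methods. It measures the time to approach the solution set, which for $\vartheta=1/2$ is a lower bound on the integer $K$ of Theorem~\ref{thm:id}. Its objective is not quadratic, so smaller exponents remain possible for LPs and quadratic programs.

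\appendix

\section{Missing proofs from Section~\ref{sec:setting}}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

Part (a) is Assumption~\ref{as:descent}(i) with $w=s$ and $\zeta=0$.

By Assumption~\ref{as:descent}(ii), $v_k$ is nonincreasing, so summing (a) gives $kv_k^2\le\gamma R^2$. The same assumption gives $\|d^k\|\le v_k+\|\xi^k-d^k\|\le2\sqrt\gamma\,v_k$. Both series in (b) are bounded by telescoping it, the second after using
\[
\|d^{j+1}-d^j\|^2\le2\|\xi^{j+1}-d^{j+1}\|^2+2\|\xi^{j+1}-d^j\|^2.
\]

By (a), the iterates are bounded in $\cH$. Since $v_k\to0$ and $\cA$ has a closed graph, they have a cluster point $\zs\in\sol$, and (a) shows that they converge to it. For $s\in\sol$, part (a) also gives $\|\zs-s\|\le\|z^k-s\|$. Hence $\|z^k-\zs\|\le2\|z^k-s\|$, which proves (c).\qed

\subsection{Proof of Proposition~\ref{prop:algorithms}}\label{app:algorithms}

\paragraph{PPM, PDHG, and ADMM.} Each of these methods satisfies $Pd^k\in\cF(z^{k+1})$. For PPM and PDHG, this restates the optimality conditions of the updates. For ADMM, eliminating $u^{k+1}$ gives
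\begin{equation}\label{eq:admm}
y^{k+1}=\proj_{\R^m_+}\big(y^k+\eta G(x^k)\big)
\end{equation}
and
\[
\eta A^\top A(x^k-x^{k+1})+A^\top(y^k-y^{k+1})\in\partial f(x^{k+1})+A^\top y^{k+1},
\]
which are the two blocks of the inclusion. Since $z^k$ is arbitrary, $I+\cA$ is surjective and $\cA$ is maximal.

Put $\xi^{k+1}=d^k$. For $\zeta\in\cA(w)$, monotonicity gives
\begin{align*}
\|z^k-w\|^2-\|z^{k+1}-w\|^2&=2\ip{d^k}{z^{k+1}-w}+\|d^k\|^2\\
&\ge2\ip{\zeta}{z^k-w}-2\ip{\zeta}{d^k}+\|d^k\|^2\\
&\ge2\ip{\zeta}{z^k-w}-2\|\zeta\|^2+\tfrac12\|d^k\|^2.
\end{align*}
It also gives $\ip{\xi^k-d^k}{d^k}\ge0$, and therefore $\|\xi^k\|^2-\|d^k\|^2\ge\|\xi^k-d^k\|^2$. This proves Assumption~\ref{as:descent} with $\gamma=2$.

For Assumption~\ref{as:dual}, take $\tilde z^{k+1}=z^{k+1}$ for PPM and $\tilde z^{k+1}=2z^{k+1}-z^k$ for PDHG. In the latter case,
\[
\|\tilde z^{k+1}-\zs\|^2=\|z^k-\zs\|^2-4\ip{d^k}{z^{k+1}-\zs}\le\|z^k-\zs\|^2.
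\]

\paragraph{EGM.} Let $V=\eta F$ and $q=\eta L$. Then $\cA=V+N_Z$, where $N_Z$ is the normal cone, and $V$ is monotone on $Z$. Abbreviate $z=z^k$, $\tilde z=\tilde z^{k+1}$, $z^+=z^{k+1}$, $a=z-\tilde z$, and $d=z-z^+$. The updates say that
\[
\tilde n:=a-V(z)\in N_Z(\tilde z),\qquad n^+:=d-V(\tilde z)\in N_Z(z^+).
\]
Define $\xi^{k+1}=V(z^+)+n^+$. Then $\|\xi^{k+1}-d\|\le q\|a-d\|$, and so
\begin{equation}\label{eq:egm}
\max\{\|d\|^2,\|\xi^{k+1}\|^2\}\le(\|a\|+2\|a-d\|)^2\le5\left(\|a\|^2+\|a-d\|^2\right).
\end{equation}

Let $\zeta\in\cA(w)$. We have $\ip{n^+}{z^+-w}\ge0$, $\ip{V(\tilde z)}{\tilde z-w}\ge\ip{\zeta}{\tilde z-w}$, and $\ip{\tilde n}{a-d}\le0$. Hence
\begin{align*}
\ip{d}{z^+-w}&\ge\ip{\zeta}{\tilde z-w}+\ip{V(\tilde z)+\tilde n}{a-d}\\
&\ge\ip{\zeta}{\tilde z-w}+\ip{a}{a-d}-q\|a\|\|a-d\|.
\end{align*}
Multiplying by two and adding $\|d\|^2$ yields
\begin{align*}
\|z-w\|^2-\|z^+-w\|^2&\ge2\ip{\zeta}{\tilde z-w}+(1-q)\left(\|a\|^2+\|a-d\|^2\right)\\
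&\ge2\ip{\zeta}{z-w}-\frac{2\|\zeta\|^2}{1-q}+\frac{1-q}2\left(\|a\|^2+\|a-d\|^2\right).
\end{align*}
Together with~\eqref{eq:egm}, this is Assumption~\ref{as:descent}(i).

For $k\ge1$, the four quantities
\[
\ip{\xi^k-V(z)}{a},\qquad\ip{\tilde n}{d-a},\qquad-\ip{n^+}{d},\qquad\ip{V(z)-V(z^+)}{d}
\]
are nonnegative. Their sum is $\ip{\xi^k}{a}+\ip{a}{d-a}-\ip{\xi^{k+1}}{d}$. Completing squares, we obtain
\begin{align*}
\|\xi^k\|^2-\|\xi^{k+1}\|^2&\ge\|\xi^k-a\|^2+\|a-d\|^2-\|\xi^{k+1}-d\|^2\\
&\ge(1-q^2)\left(\|\xi^k-a\|^2+\|a-d\|^2\right).
\end{align*}
Since $\|\xi^k-d\|^2+\|\xi^{k+1}-d\|^2\le3(\|\xi^k-a\|^2+\|a-d\|^2)$, Assumption~\ref{as:descent}(ii) follows. Finally, $\zs=\proj_Z(\zs-V(\zs))$ gives $\|\tilde z-\zs\|\le(1+q)\|z-\zs\|$, which proves Assumption~\ref{as:dual}.\qed

\section{Missing proofs from Section~\ref{sec:guarantees}}\label{app:id}

Throughout this appendix, Assumptions~\ref{as:problem},~\ref{as:descent}, and~\ref{as:local} hold. We place the origin of $\cH$ at $\zs$ and write
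\[
r=\frac\delta4,\qquad\lambda=\frac{2\gamma}\alpha,\qquad\rho_k=\|z^k\|,\qquad\Delta_k=\rho_k^2-\rho_{k+1}^2.
\]
By Lemma~\ref{lem:basic}, $\rho_k$ is nonincreasing, $R\le\rho_0\le2R$, and $\|d^k\|^2\le\gamma\Delta_k$. Also,
\begin{equation}\label{eq:dz}
2\ip{d^k}{z^k}=\Delta_k+\|d^k\|^2\ge0.
\end{equation}
Since $\|z^k-w\|^2-\|z^{k+1}-w\|^2=\Delta_k-2\ip{d^k}{w}$, Assumption~\ref{as:descent}(i) implies
\begin{equation}\label{eq:test}
2\ip{d^k}{w}+2\ip{\zeta}{z^k-w}\le\Delta_k+\gamma\|\zeta\|^2\qquad\text{whenever }\zeta\in\cA(w).
\end{equation}

\subsection{Three auxiliary results}

The first lemma transfers the local error bound to distant iterates. The price is that $\sol$ is replaced by its dilation $t^{-1}\sol$.

\begin{lemma}[Dilation]\label{lem:dilation}
Let $k\ge0$ and $t\in(0,1]$ satisfy $t\rho_k\le r/2$. Then
\[
\dist^2(z^k,t^{-1}\sol)\le5\left(\lambda^2\|d^k\|^2+\frac{\lambda\Delta_k}t\right).
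\]
\end{lemma}

\begin{proof}
Drop the index $k$. If $\|z\|\le\lambda\|d\|$, the claim holds because $0\in\sol$. Assume otherwise. By Minty's theorem, there are $w$ and $\zeta\in\cA(w)$ with
\[
w+\lambda\zeta=t(z+\lambda d).
\]
Monotonicity gives $\ip{\zeta}{w}\ge0$, so $\|w\|\le t\|z+\lambda d\|\le2t\|z\|\le r$. The local error bound therefore applies at $w$ and gives $\dist(w,\sol)\le\|\zeta\|/\alpha\le\lambda\|\zeta\|/2$.

Put $h=tz-w=\lambda(\zeta-td)$. Using~\eqref{eq:dz} and~\eqref{eq:test},
\begin{align*}
\frac{\|h\|^2}\lambda=\ip{\zeta-td}{tz-w}
&=t\big(\ip{\zeta}{z-w}+\ip{d}{w}\big)-(1-t)\ip{\zeta}{w}-t^2\ip{d}{z}\\
&\le\frac t2\left(\Delta+\gamma\|\zeta\|^2\right)\\
&\le\frac{t\Delta}2+\gamma t^2\|d\|^2+\frac{\gamma\|h\|^2}{\lambda^2}.
\end{align*}
Because $\gamma\le\lambda/2$, this gives $\|h\|^2\le\lambda t\Delta+\lambda^2t^2\|d\|^2$. Moreover,
\[
\dist(tz,\sol)\le\|h\|+\tfrac12\lambda\|\zeta\|\le\tfrac32\|h\|+\tfrac12\lambda t\|d\|.
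\]
By Cauchy--Schwarz,
\[
\dist^2(tz,\sol)\le\tfrac52\left(\|h\|^2+\lambda^2t^2\|d\|^2\right)\le5\left(\lambda t\Delta+\lambda^2t^2\|d\|^2\right).
\]
Dividing by $t^2$ completes the proof.
\end{proof}

The second lemma shows that, in $O(\ell^2)$ steps, the squared residual contracts up to an error of order $\ell^{-3}$. The usual sublinear rate gives an error of order $\ell^{-2}$.

\begin{lemma}[Residual contraction]\label{lem:window}
Suppose $\rho_0>r$. Let $k\ge1$ and $\ell\ge51\sqrt\gamma\,\lambda$ be integers, and let $T=\lceil160\gamma\ell^2\rceil$. Then
\[
v_{k+\ell+T}^2\le\frac{v_k^2}8+\frac{\rho_0^3}{r\ell^3}.
\]
\end{lemma}

\begin{proof}
Put $t=r/(2\rho_0)$, $E_j=\dist(z^j,t^{-1}\sol)$, and $J=\{k+\ell,\dots,k+\ell+T-1\}$. For $j\in J$, we estimate $\ip{d^j}{z^{j-\ell}-z^j}$ from both sides.

By~\eqref{eq:test} with $\zeta=0$, every $s\in\sol$ satisfies $\ip{d^j}{s/t}\le\Delta_j/(2t)$. Together with~\eqref{eq:dz}, this gives
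\[
\ip{d^j}{z^{j-\ell}-z^j}\le\ip{d^j}{z^{j-\ell}}\le\frac{\Delta_j}{2t}+\|d^j\|E_{j-\ell}\le\frac{\Delta_j}{2t}+\frac\ell4\|d^j\|^2+\frac{E_{j-\ell}^2}\ell.
\]
On the other hand, $2\ip{d^j}{d^i}\ge\|d^j\|^2-\|d^j-d^i\|^2$, so Cauchy--Schwarz gives
\[
\ip{d^j}{z^{j-\ell}-z^j}=\sum_{i=j-\ell}^{j-1}\ip{d^j}{d^i}\ge\frac\ell2\|d^j\|^2-\frac{\ell^2}2\sum_{i=j-\ell}^{j-1}\|d^{i+1}-d^i\|^2.
\]
Combining the two estimates,
\[
\|d^j\|^2\le2\ell\sum_{i=j-\ell}^{j-1}\|d^{i+1}-d^i\|^2+\frac{2\Delta_j}{t\ell}+\frac{4E_{j-\ell}^2}{\ell^2}.
\]

We sum this over $j\in J$. Each second difference appears at most $\ell$ times, and $\sum_j\Delta_j\le\rho_0^2$. Lemmas~\ref{lem:basic}(b) and~\ref{lem:dilation} give $\sum_{j\in J}E_{j-\ell}^2\le20\gamma\lambda^2Tv_k^2+5\lambda\rho_0^2/t$. Since $\ell\ge\lambda$, we obtain
\[
\sum_{j\in J}\|d^j\|^2\le4\gamma\ell^2v_k^2+\frac{80\gamma\lambda^2T}{\ell^2}v_k^2+\frac{22\rho_0^2}{t\ell}.
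\]
Lemma~\ref{lem:basic}(b) also gives $Tv_{k+\ell+T}^2\le\sum_{j\in J}v_j^2\le2\sum_{j\in J}\|d^j\|^2+2\gamma v_k^2$. Therefore
\[
v_{k+\ell+T}^2\le\left(\frac{10\gamma\ell^2}T+\frac{160\gamma\lambda^2}{\ell^2}\right)v_k^2+\frac{88\rho_0^3}{r\ell T}.
\]
Each fraction in the bracket is at most $1/16$, and $T\ge160\ell^2$.
\end{proof}

The third lemma shows that a small residual forces the iterate to be near $\zs$. It uses the error bound only after the last entry into the ball.

\begin{lemma}[Capture]\label{lem:capture}
If $k\ge1$ and $v_k\le\alpha r/(4\sqrt\gamma)$, then $\rho_k\le r$.
\end{lemma}

\begin{proof}
Otherwise, since $\rho_j\to0$, there is a last index $j\ge k$ with $\rho_j>r$. The local error bound applies at $z^{j+1}$, so Lemma~\ref{lem:basic} gives
\[
\rho_{j+1}\le2\dist(z^{j+1},\sol)\le2v_{j+1}/\alpha\le r/2\qquad\text{and}\qquad\|d^j\|\le2\sqrt\gamma\,v_j\le r/2.
\]
Hence $\rho_j\le r$, a contradiction.
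\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}

Let $K_1$ be the first index $k\ge1$ with $\rho_k\le r$. Steps 1 and 2 bound $K_1$, and Step 3 shows that $K=K_1+K_0$ suffices. If $\rho_0\le r$ then $K_1=1$, so in the first two steps we assume $1<\rho_0/r\le8\kappa$. The constant $C_\gamma$ may change from line to line.

\paragraph{Step 1: Reaching the ball in general.} Put $\sigma_i=2^i\alpha r/(4\sqrt\gamma)$ and $I=\lceil\log_2(32\gamma\kappa)\rceil$. At $k=\lceil\alpha^{-2}\rceil$, Lemma~\ref{lem:basic}(b) gives $v_k\le\sqrt\gamma\,\alpha\rho_0\le\sigma_I$.

Suppose that $v_k\le\sigma_{i+1}=2\sigma_i$ for some $k\ge1$. Apply Lemma~\ref{lem:window} with
\[
\ell=\left\lceil\max\left\{51\sqrt\gamma\,\lambda,\ \left(\frac{2\rho_0^3}{r\sigma_i^2}\right)^{1/3}\right\}\right\rceil.
\]
It gives $v_{k+\ell+T}^2\le\sigma_i^2/2+\sigma_i^2/2=\sigma_i^2$, at the cost of
\[
\ell+T\le C_\gamma\left(\alpha^{-2}+2^{-4i/3}\kappa^2\alpha^{-4/3}\right)
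\]
iterations. We do this for $i=I-1,\dots,0$ and sum the costs. The residual is then at most $\sigma_0$, so Lemma~\ref{lem:capture} yields
\[
K_1\le C_\gamma\left(\alpha^{-2}\ln(2\kappa)+\kappa^2\alpha^{-4/3}\right).
\]

\paragraph{Step 2: Reaching the ball when the solution is unique.} Now $t^{-1}\sol=\{0\}$ for every $t$. Suppose $\rho_{k+1}>r$. Lemma~\ref{lem:dilation} with $t=r/(2\rho_k)$ gives
\[
\rho_k^2\le5\left(\gamma\lambda^2+\frac{2\lambda\rho_k}r\right)\Delta_k.
\]
Since $\Delta_k\le2\rho_k(\rho_k-\rho_{k+1})$ and $1-\rho_{k+1}/\rho_k\le\ln(\rho_k/\rho_{k+1})$, it follows that
\[
1\le10\gamma\lambda^2\ln\frac{\rho_k}{\rho_{k+1}}+\frac{20\lambda}r(\rho_k-\rho_{k+1}).
\]
Summing over $0\le k\le K_1-2$ gives $K_1\le1+10\gamma\lambda^2\ln(8\kappa)+160\lambda\kappa$.

\paragraph{Step 3: Reaching $\cM$.} This step follows~\cite{DILY}, and we return to the original coordinates. Suppose Assumption~\ref{as:dual} holds, and let $k\ge K_1$. Since $\|z^k-\zs\|\le\delta/4$, we have $G(x^k)_N<0$ and $y^k_{B_a}>0$. Since $\|\tilde z^{k+1}-\zs\|\le\delta/2$, inequality~\eqref{eq:slack} gives
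\[
y_j^{k+1}\le\max\{0,\ y_j^k-\eta s_j/2\}\qquad\text{for }j\in N.
\]
As $y_j^{K_1}\le L_j^y\delta/4$, we conclude that $y^k_N=0$ for all $k\ge K_1+K_0$.

For ADMM, put $\omega(z)=y+\eta G(x)$. Then $\|\omega(z)-\omega(\zs)\|_2=\sqrt\eta\,\|z-\zs\|$. By the definition of $\delta$, for $k\ge K_1$ the vector $\omega(z^k)$ is negative on $N$ and positive on $B_a$. By~\eqref{eq:admm}, $y^{k+1}_N=0$ and $y_{B_a}^{k+1}>0$. It follows that $\eta G(x^{k+1})_N=\omega(z^{k+1})_N<0$, so $z^{k+1}\in\cM$.\qed

\begin{remark}\label{rem:meta}
Assumptions 3--5 of~\cite{DILY} provide the dual update, convergence to $\zs$, the inequality $\|z^k-\zs\|\le2\dist(z^k,\sol)$, and the bound
\[
\max\{\res(z^k),\|d^k\|,\|z^k-\tilde z^k\|\}\le\gamma R/\sqrt k
\]
for a constant $\gamma$. Once $k\ge(16\gamma R/(\alpha\delta))^2$, the right-hand side is at most $\alpha r/4$. The proof of Lemma~\ref{lem:capture} then gives $\|z^k-\zs\|\le r$, and hence $\|\tilde z^k-\zs\|\le\delta/2$. Step 3 applies, so every algorithm in the class of~\cite{DILY} identifies $\cM$ within $O(1+\gamma^2\kappa^2/\alpha^2)+K_0$ iterations.
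\end{remark}

\section{Missing proofs from Section~\ref{sec:lower}}\label{app:lower}

Here $\eta=1$ and $P=I$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Fix $\delta,\sigma>0$. We call a sequence $u_0=0,u_1,\dots,u_T$ in a Euclidean space \emph{$(\delta,\sigma)$-admissible} if there is a closed convex cone $\cK$ such that the increments $p_j=u_{j+1}-u_j$ satisfy, for $0\le i,j<T$,
\begin{gather}
\ip{p_i-p_j}{u_i-u_j}\ge0,\label{eq:adm1}\\
\ip{p_j}{u_j}\ge2\max\big\{\delta\|\proj_\cK p_j\|,\ \sigma\dist(u_j,\cK)\big\}.\label{eq:adm2}
\end{gather}
We first show that any such sequence, read backwards, is tracked by PPM on a convex program. We then construct a long admissible sequence of small diameter.

To prescribe the radius of active-set stability, we use the auxiliary problem
\begin{equation}\label{eq:aux}
\min_{\tau\in\R}\ \tau^2/2\qquad\text{s.t.}\qquad\tau-\delta\le0,
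\end{equation}
started at its unique primal-dual solution $(0,0)$. Consider a point $(\tau,y_0)$ of norm less than $\delta/2$. Its residual is $|\tau|$ if $y_0=0$, and at least $\delta/2$ if $y_0>0$. So the local modulus of~\eqref{eq:aux} is at least one. Appending it to a problem as an independent block does not affect the other iterates, and it preserves any local error bound with modulus at most one.

\subsection{From sequences to convex programs}

\begin{lemma}\label{lem:embed}
Let $u_0,\dots,u_T$ be $(\delta,\sigma)$-admissible. There are a problem~\eqref{eq:problem} with affine constraints and an initial point for which PPM has radius of active-set stability $\delta$ and
\[
\alpha\ge\min\{1,\sigma/\delta\},\qquad R\le\sqrt2\|u_T\|,\qquad K_0=1.
\]
Moreover, $\dist(z^k,\sol)>\delta/2$ for every $k\le T$ with $\|u_{T-k}\|\ge\delta$.
\end{lemma}

\begin{proof}
\textbf{Step 1: The objective.} Let $X=\{s\in\cK:\|s\|\le\delta\}$ and $Y=\{\nu\in\cK^\circ:\|\nu\|\le\sigma\}$. By~\eqref{eq:cone},~\eqref{eq:adm1}, and~\eqref{eq:adm2}, the bounded set
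\[
\Gamma=\{(u_j,p_j):0\le j<T\}\ \cup\ (2X\times\{0\})\ \cup\ (\{0\}\times2Y)
\]
is monotone. Its Fitzpatrick function
\[
\Phi(u,p)=\sup_{(u',p')\in\Gamma}\big\{\ip{p'}{u}+\ip{u'}{p}-\ip{u'}{p'}\big\}
\]
is finite and convex. At $(u,p)\in\Gamma$, monotonicity shows that the supremum is attained at $(u',p')=(u,p)$. Hence
\begin{equation}\label{eq:fitz1}
\Phi(u,p)=\ip up\qquad\text{and}\qquad(p,u)\in\partial\Phi(u,p)\qquad\text{for }(u,p)\in\Gamma.
\end{equation}

For $s\in X$ and $\nu'\in Y$, convexity gives $\Phi(s,\nu')\le\frac12\Phi(2s,0)+\frac12\Phi(0,2\nu')=0$. For $s'\in X$ and $\nu\in Y$, averaging two terms of the supremum gives $\Phi(u,p)\ge\ip{\nu}{u}+\ip{s'}{p}$ everywhere. Consequently,
\begin{equation}\label{eq:fitz2}
(\nu,s')\in\partial\Phi(s,\nu')\qquad\text{if }s,s'\in X,\quad\nu,\nu'\in Y,\quad\ip{\nu}{s}=\ip{\nu'}{s'}=0.
\end{equation}
We claim that this implies
\begin{equation}\label{eq:sharp}
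(p,q)\in\partial\Phi(u,b),\quad\|u\|,\|q\|\le\delta,\quad\|p\|,\|b\|<\sigma\qquad\Longrightarrow\qquad u,q\in X.
\end{equation}
Indeed, take $s=\proj_\cK u$ and $s'=\proj_\cK q$. Let $\nu$ and $\nu'$ be the vectors of length $\sigma$ in the directions of $u-s$ and $q-s'$, or zero when these vanish. By~\eqref{eq:fitz2} and monotonicity of $\partial\Phi$,
\[
0\le\ip{p-\nu}{u-s}+\ip{q-s'}{b-\nu'}\le(\|p\|-\sigma)\|u-s\|+(\|b\|-\sigma)\|q-s'\|.
\]
Thus $u=s$ and $q=s'$, as claimed.

\medskip\noindent\textbf{Step 2: The program and its trajectory.} Choose $\beta\ge\max\{1,4\sigma/\delta\}$ so large that $\frac2\beta\sum_j\|p_j\|\le\delta/8$. Let $\bar y$ be the vector with all entries equal to $2\delta+\max_j\|u_j\|$. Consider
\[
\min_{u,a}\ \Phi(u,\beta a)+\beta\ip{\bar y}{a}\qquad\text{s.t.}\qquad-\beta a\le0.
\]
Write the multiplier as $\bar y+y$ and use $(u,a,y)$ as coordinates. Where $\bar y+y>0$,
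\[
\cF(u,a,y)=\big\{(p,\ \beta(q-y),\ \beta a):(p,q)\in\partial\Phi(u,\beta a)\big\}.
\]
By~\eqref{eq:fitz2}, $X\times\{0\}\times X\subseteq\sol$.

By~\eqref{eq:fitz1}, a PPM step maps $(u_{j+1},p_j/\beta,u_{j+1})$ to $(u_j,p_j/\beta,u_j)$. Since the step is nonexpansive, it maps $(u_{j+1},0,u_{j+1})$ to within $2\|p_j\|/\beta$ of $(u_j,0,u_j)$. Starting from $z^0=(u_T,0,u_T)$, we therefore have
\[
\|z^k-(u_{T-k},0,u_{T-k})\|\le\delta/8\qquad\text{for }0\le k\le T.
\]
The origin is a solution, so $R\le\sqrt2\|u_T\|$ and $\|\zs\|\le\|z^T\|\le\delta/8$. If $\|u_{T-k}\|\ge\delta$, Lemma~\ref{lem:basic}(c) gives
\[
\dist(z^k,\sol)\ge\tfrac12\|z^k-\zs\|\ge\tfrac12\left(\sqrt2-\tfrac14\right)\delta>\delta/2.
\]

\medskip\noindent\textbf{Step 3: The local modulus.} Let $z=(u,a,y)\in\ball{\delta/2}$ and $\xi=(p,\beta(q-y),\beta a)\in\cF(z)$. If $\|\xi\|\ge\sigma$, then $\dist(z,\sol)\le\delta\le(\delta/\sigma)\|\xi\|$. Otherwise $\|q\|\le\|y\|+\sigma/\beta\le\delta$, and~\eqref{eq:sharp} shows that $(u,0,q)\in\sol$. In this case $\dist(z,\sol)\le\|\xi\|/\beta\le\|\xi\|$.

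All multipliers at $\zs$ exceed $\delta$. After we append~\eqref{eq:aux}, the radius of active-set stability is therefore exactly $\delta$. The only slack constraint has slack $\delta$, so $K_0=1$.
\end{proof}

\subsection{A long admissible sequence}

\begin{lemma}\label{lem:helix}
There are absolute constants $c_1,C_1,W_0>0$ with the following property. Let $W\ge W_0$ be a multiple of $16$, and let $1\le D\le W$. Then there is a $(c_1D,c_1)$-admissible sequence with
\[
T\ge c_1W^2,\qquad\|u_T\|\le C_1D^{1/3}W,\qquad\|u_j\|\ge c_1D\quad\text{for }T/2\le j\le T.
\]
\end{lemma}

\begin{proof}
The sequence is a superposition of slowly expanding rotations, which we specify through their covariance.

\medskip\noindent\textbf{Step 1: The covariance.} Consider the even, positive function
\[
\phi(t)=3\int_0^1(1-\omega)^2\cos(\omega t)\,d\omega=\frac{6(t-\sin t)}{t^3},\qquad
\phi'(t)=-\frac{6(2+\cos t)}{t^4}\left(t-\frac{3\sin t}{2+\cos t}\right).
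\]
The last bracket vanishes at zero and has derivative $(1-\cos t)^2/(2+\cos t)^2$. Hence $\phi'<0$ on $(0,\infty)$. From $\phi(t)=1-t^2/20+O(t^4)$ near zero and the explicit formula for large $t$, we get
\[
c\min\{t,t^{-3}\}\le-\phi'(t)\le C,\qquad|\phi''(t)|\le C\min\{1,t^{-3}\}\le C(1+1/t)|\phi'(t)|
\]
for $t>0$. Put $Q=(DW)^{2/3}\le W^{4/3}$ and
\[
H(h)=W^2\phi(h/W)+Q\int_W^{W^2}\phi(h/t)\,t^{-1/3}\,dt.
\]
This function is even, positive, and decreasing on $[0,\infty)$. It has the form $H(h)=\int\cos(h\omega)\,d\mu(\omega)$ for a finite positive measure $\mu$ on $[0,1/W]$. Write
\[
V=H(0),\qquad\psi(h)=V-H(h),\qquad\chi_h=H(h)-H(h+1).
\]
The bounds on $\phi$ give
\begin{align}
&V\le3D^{2/3}W^2,\qquad|H'|\le CW,\qquad\psi(h)\ge ch^2\quad\text{for }0\le h\le W,\label{eq:H1}\\
&|H''(h)|\le(C/W)\,|H'(h)|\quad\text{for }h\ge W/32,\label{eq:H2}\\
&|H'(h)|\ge cQh^{-1/3}\quad\text{for }W/32\le h\le W^2/64.\label{eq:H3}
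\end{align}
The bound on $\psi$ uses only the first term of $H$. Inequality~\eqref{eq:H2} holds for each function $\phi(\cdot/t)$ with $t\ge W$, and their derivatives have the same sign. For~\eqref{eq:H3}, restrict the integral to $t\in[32h,64h]$.

Let $\ell=W/16$, $\theta=W^{-2}$, and $T=\lfloor\eps_0W^2\rfloor$, where $\eps_0\le1/128$. For $\ell\le j\le T$, integrating~\eqref{eq:H3} over $[j,j+1]$ and over $[j/2,j]$ gives
\[
\chi_j\ge cQj^{-1/3},\qquad\psi(j)\ge cQj^{2/3},
\]
with $c$ independent of $\eps_0$. On the other hand, $\theta V\le3QW^{-2/3}\le3\eps_0^{1/3}Qj^{-1/3}$. We can therefore fix an absolute $\eps_0$ so small that
\begin{equation}\label{eq:H4}
\theta V\le\frac{\chi_j}2,\qquad4j\theta V\le\psi(j),\qquad\chi_j\sqrt{\psi(j)}\ge cDW\qquad\text{for }\ell\le j\le T.
\end{equation}
We take $W_0$ large enough that $T\ge2\ell\ge4$.

\medskip\noindent\textbf{Step 2: The sequence.} Let $\varrho=1+\theta$, so that $\varrho^j\le1+2j\theta\le2$ for $j\le T$. In the real Hilbert space $L^2(\mu;\mathbf C)$, define
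\[
w_j(\omega)=\varrho^je^{\mathrm ij\omega},\qquad u_j=w_j-w_0\qquad(0\le j\le T).
\]
These vectors span a finite-dimensional space, and $\ip{w_i}{w_j}=\varrho^{i+j}H(i-j)$.

We have $p_j=Mw_j$, where $M$ is multiplication by $\varrho e^{\mathrm i\omega}-1$. For $0\le\omega\le1/W$, this multiplier has modulus at most $2/W$ and real part at least $(1+\theta)(1-\theta/2)-1\ge0$. So $M$ is monotone and $\|M\|_{\rm op}\le2/W$. This proves~\eqref{eq:adm1}.

By~\eqref{eq:H1}, $\|u_T\|\le3\sqrt V\le CD^{1/3}W$ and $\|p_0\|^2=\theta^2V+2\varrho\psi(1)\ge c$. For $\ell\le j\le i\le T$, monotonicity of $H$ and~\eqref{eq:H4} give
\begin{equation}\label{eq:gram}
\ip{u_i}{u_j}=\varrho^i\big(\varrho^jH(i-j)-H(i)\big)+V-\varrho^jH(j)\ge\psi(j)-2j\theta V\ge\frac{\psi(j)}2.
\end{equation}
In particular, $\|u_j\|^2\ge\psi(\ell)/2\ge cW^2\ge cD^2$ for $j\ge\ell$. It remains to prove~\eqref{eq:adm2}.

\medskip\noindent\textbf{Step 3: Inner products.} Put $e_j=\ip{p_j}{u_j}$. First let $j<\ell$. Since $p_j=(I+M)^jp_0$,
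\[
\|p_j-p_0\|\le(e^{2j/W}-1)\|p_0\|\le\frac{4j}W\|p_0\|\le\frac{\|p_0\|}4.
\]
Hence $\ip{p_i}{p_j}\ge\|p_0\|^2/4$ for $i\le j$. Summing over $i<j$ gives $e_j\ge j\|p_0\|^2/4$. Also $\|u_j\|\le2j\|p_0\|$. Thus
\begin{equation}\label{eq:early}
\|p_j-p_0\|\le Ce_j/W\qquad\text{and}\qquad\|u_j\|\le Ce_j\qquad\text{for }j<\ell.
\end{equation}

Now let $\ell\le j<T$. Put $\Theta(h)=\varrho H(h+1)-H(h)=\theta H(h+1)-\chi_h$, so that $\ip{p_j}{w_i}=\varrho^{i+j}\Theta(j-i)$. For all $h$ we have $|\Theta(h)|\le CW$ and $-\chi_h\le\Theta(h)\le\theta V-\chi_h$. Moreover, $\chi_h\ge0$ for $h\ge0$. Using $\ip{p_j}{w_j}\ge0$ and~\eqref{eq:H4}, we obtain
\begin{equation}\label{eq:late}
e_j\ge-\varrho^j\Theta(j)\ge\frac{\chi_j}2,\qquad
\ip{p_j}{u_i}\le\begin{cases}4\theta V+2\chi_j\le4\chi_j&\text{if }i\le j,\\ CW&\text{if }j<i\le T.\end{cases}
\end{equation}
By~\eqref{eq:H2}, $|H'(h-1)|\le e^{C/W}|H'(h)|$ for $h\ge\ell$, and so $\chi_{j-1}-\chi_j\le C\chi_j/W$. Therefore
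\begin{equation}\label{eq:pp}
\ip{p_j}{p_0}=\varrho^j\big(\theta^2H(j)-\varrho(\chi_{j-1}-\chi_j)\big)\ge-C\chi_j/W.
\end{equation}

\medskip\noindent\textbf{Step 4: The cone.} Let $\cK$ be the cone generated by the vectors
\[
\bar u_i=u_i-\frac{2e_i}{\|p_0\|^2}\,p_0,\qquad\ell\le i<T.
\]
Then $\dist(u_j,\cK)\le Ce_j$ for all $j<T$. For $j\ge\ell$ this holds by construction, and for $j<\ell$ it follows from~\eqref{eq:early}.

To bound $\|\proj_\cK p_j\|$, take $s=\sum_it_i\bar u_i$ with $t_i\ge0$ and $\|s\|\le1$. Inequality~\eqref{eq:adm1} for the pair $(i,0)$ gives $\ip{p_0}{u_i}\le e_i$, so $\ip{p_0}{\bar u_i}\le-e_i$. It follows that
\[
0\le\sum_it_ie_i\le-\ip{p_0}{s}\le\|p_0\|,\qquad\text{and hence}\qquad\Big\|\sum_it_iu_i\Big\|\le3.
\]
For $j<\ell$, inequality~\eqref{eq:early} now gives $\ip{p_j}{s}\le\ip{p_j-p_0}{s}\le Ce_j/W\le Ce_j/D$.

For $j\ge\ell$, expanding $\|\sum_it_iu_i\|^2\le9$ and using~\eqref{eq:gram} gives $\sum_{i\ge j}t_i\le\sqrt{18/\psi(j)}$. In particular, $\sum_it_i\le C/W$. By~\eqref{eq:late},~\eqref{eq:pp}, and~\eqref{eq:H4},
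\begin{align*}
\ip{p_j}{s}&=\sum_{i\le j}t_i\ip{p_j}{u_i}+\sum_{i>j}t_i\ip{p_j}{u_i}-\frac{2\ip{p_j}{p_0}}{\|p_0\|^2}\sum_it_ie_i\\
&\le\frac{C\chi_j}W+\frac{CW}{\sqrt{\psi(j)}}+\frac{C\chi_j}W\ \le\ \frac{C\chi_j}D\ \le\ \frac{Ce_j}D.
\end{align*}
By~\eqref{eq:cone}, $\|\proj_\cK p_j\|\le Ce_j/D$ for all $j<T$. So~\eqref{eq:adm2} holds with $\delta=c_1D$ and $\sigma=c_1$ for a small absolute constant $c_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

A sum of two terms is at most twice the larger one. It therefore suffices to give one instance for each term.

\paragraph{The term $\bar\alpha^{-2}\ln(\bar\kappa/\vartheta)$.} Let $\bar y=\bar\kappa+1$, and minimize $-\bar\alpha\bar yx$ over $x\in\R$ subject to $\bar\alpha x\le0$. The unique solution is $(0,\bar y)$, and $\cF(x,y)=\bar\alpha(y-\bar y,-x)$ for $y>0$. Append~\eqref{eq:aux} with $\delta=1$, and start the first block at $(\bar\kappa,\bar y)$. Then $\alpha\ge\bar\alpha$, $\kappa=\bar\kappa$, and $K_0=1$. Moreover,
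\[
\dist(z^k,\sol)=(1+\bar\alpha^2)^{-k/2}\,\bar\kappa>\vartheta\qquad\text{for }k<2\bar\alpha^{-2}\ln(\bar\kappa/\vartheta).
\]

\paragraph{The term $\bar\kappa/\bar\alpha$.} Minimize $\bar\alpha|x|/2$ subject to $x-1\le0$, starting at $(-\bar\kappa,0)$. The unique solution is the origin, with $\delta=1$ and $K_0=1$. Every other point of $\ball{1/2}$ has residual at least $\bar\alpha/2$, so $\alpha\ge\bar\alpha$. For $k<\bar\kappa/\bar\alpha$ we have $z^k=(-\bar\kappa+k\bar\alpha/2,\,0)$, whose norm exceeds $1/2\ge\vartheta$. Together with the first instance, this proves the claim for unique solutions.

\paragraph{The term $\bar\kappa^2/\bar\alpha^{4/3}$.} Let $C_2$ be a large absolute constant. If $\bar\kappa\bar\alpha^{-2/3}\le C_2/\bar\alpha$, then this term is at most a constant multiple of $\bar\alpha^{-2}\ln(\bar\kappa/\vartheta)$, and the first instance suffices.

Otherwise, put $D=1/\bar\alpha$, and let $W$ be the largest multiple of $16$ not exceeding $c_1\bar\kappa D^{2/3}/(\sqrt2\,C_1)$. For $C_2$ large enough, $W\ge\max\{D,W_0\}$ and $W\ge c\bar\kappa\bar\alpha^{-2/3}$. Lemmas~\ref{lem:helix} and~\ref{lem:embed} then give an instance with $\delta=c_1D$, $\alpha\ge\bar\alpha$, $K_0=1$, and
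\[
R\le\sqrt2\,C_1D^{1/3}W\le\bar\kappa\delta.
\]
On this instance, $\dist(z^k,\sol)>\delta/2\ge\vartheta\delta$ for all $k\le T/2$, and $T\ge c_1W^2\ge c\bar\kappa^2\bar\alpha^{-4/3}$.\qed

\end{document}
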